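# Meta-Reinforcement Learning with One-Time Policy Adaptation: Sharp Exponents for the Choice of Policy Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-reinforcement learning framework of Xu and Zhu adapts to a task by maximizing a surrogate of the return, built from one data collection, minus a freely chosen policy distance. We determine what this choice is worth. For horizon $H$ and $n$ actions, we compute the share of the all-task optimum that the best meta-prior retains on the worst task distribution. For fixed $H$ and up to logarithmic factors, the share is $n^{-(H-1)}$ for the forward KL divergence, $n^{-H/2}$ for the reverse KL divergence, and $n^{-(H-1)/2}$ for the Euclidean distance with the best policy architecture. The second rate is optimal among all state-wise distances, and the third is optimal among all distances and architectures. We also show that the center of the task-specific optimal policies can be a polynomially worse meta-policy than one that ignores half of the actions.

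## 1 Introduction

Optimization-based meta-reinforcement learning (meta-RL) learns a meta-policy from which a good policy for a new task can be found with little exploration. MAML [2] adapts by a policy gradient step. The framework BO-MRL of Xu and Zhu [1] also collects data once, but solves a regularized surrogate problem of the TRPO type [3] to optimality. Its performance is measured by the task-expected optimality gap (TEOG), which compares the adapted policy with the optimal policy of each task.

The regularizer in [1] is an arbitrary policy distance, and three instances are analyzed. The algorithms $\mathcal{A}lg^{(1)}$ and $\mathcal{A}lg^{(2)}$ use the two directions of the KL divergence with tabular policies. The algorithm $\mathcal{A}lg^{(3)}$ uses the Euclidean distance with function approximation.

All three receive a guarantee of the same form: the TEOG is at most a training error plus a multiple of the task variance. These guarantees do not rank the distances, and they are vacuous for heterogeneous tasks. Since the meta-policy is learned, it is even conceivable that training compensates for any choice of distance. We therefore ask: **once the meta-prior is optimized, does the distance matter, and could a new distance beat the three known ones?**

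**Table 1:** Worst-case share of the optimum retained with the best meta-prior. The horizon is fixed, and $\tilde\Theta$ hides powers of $\ln n$.

| Within-task algorithm | Retention | Result |
|---|---|---|
| No adaptation | $n^{-H}$ | Section 4 |
| $\mathcal{A}lg^{(1)}$: tabular, forward KL | $\Theta(n^{-(H-1)})$ | Theorem 1 |
| $\mathcal{A}lg^{(2)}$: tabular, reverse KL | $\tilde\Theta(n^{-H/2})$ | Theorem 2 |
| Tabular, best state-wise distance | $\tilde\Theta(n^{-H/2})$ | Theorem 2 |
| $\mathcal{A}lg^{(3)}$: Euclidean, best architecture | $\tilde\Theta(n^{-(H-1)/2})$ | Theorems 3, 4 |
| Best distance and best architecture | $\tilde\Theta(n^{-(H-1)/2})$ | Theorems 3, 4 |

**Main contribution.** We answer both parts of the question with matching bounds, summarized in Table 1.

(i) The direction of the KL divergence changes the exponent. The forward direction saves one step of the horizon, whereas the reverse direction saves half of it. No state-wise distance improves on the reverse direction.

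(ii) Coupling the states through the policy architecture gains a further factor of $\sqrt n$, up to logarithms, and the Euclidean distance suffices for this.

(iii) No combination of architecture, distance and meta-parameter gains more. This bound is explicit, and it is exponentially small in $H$ even with two actions.

(iv) The benefit of the reverse KL divergence can disappear at the center of the optimal policies, which is the meta-policy used as the comparator in the proofs of [1].

## 2 Related works

**Optimality in meta-RL.** Paper [4] bounds the gap to the best meta-parameter. Papers [1, 5] bound the gap to the task-specific optima in terms of task similarity. These are upper bounds for specified algorithms. To our knowledge, none of the exponents for the adaptation classes in Table 1 was known. Paper [6] proves the universality of a gradient step in supervised meta-learning. That step linearizes in the parameters and is outside the class studied here.

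**Choice of the regularizer.** Mirror learning [7] guarantees convergence for a broad family of regularizers. Paper [8] proves that exact policy mirror descent attains the rate $\gamma^k$ for general mirror maps, with a matching lower bound from a particular initial policy. In finite horizon, $H$ rounds of policy iteration suffice [9]. Experiments indicate that the mirror map matters [10], and the two KL penalties are compared for PPO in [11]. We consider a single round, and our impossibility results hold even if the initial policy and the regularizer are fitted to the task distribution.

**Techniques.** Trees with a hidden prize and a smaller decoy are known to defeat greedy improvement of the uniform policy [12, Lemma A.1]. We add random branching to defeat all meta-policies at once. The other ideas that we borrow are:

- regularized choice as a subgradient, from convex analysis and mechanism design [13, 14];
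- stability under uniform noise [15];
- reweighting actions in proportion to their values [16];
- greedy choice within a random subset of actions [17];
- eliciting a number by a scoring rule [18].

## 3 Problem statement

**MDP and tasks.** Let $H\ge2$ and $n=|\mathcal A|\ge2$. The finite state space has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. The transition kernel $P$ leads from each layer to the next, and every state is reachable. The tasks share $P$. A task $\tau$ is a reward function $r_\tau(s,a)\ge0$ whose sum along every feasible trajectory is at most $1$.

**Policy and value function.** We write $V_\tau^\pi$, $Q_\tau^\pi$ and $A_\tau^\pi=Q_\tau^\pi-V_\tau^\pi$ for the usual value functions. Let $J_\tau(\pi)=V_\tau^\pi(s_1)$ and $J^*_\tau=\max_\pi J_\tau(\pi)$. The probability that $\pi$ visits $s$ is $\nu^\pi(s)$, and $u$ is the uniform policy. We drop $\tau$ when it is clear. The symbols $c_H,C_H$ denote positive constants that depend only on $H$ and may change between occurrences.

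**Optimality metric.** For a task distribution $\mathbb P$ and an adapted policy $\mathcal{A}lg(\tau)$, the metric of [1] is
$$\mathrm{TEOG}=\mathbb E_{\tau\sim\mathbb P}\big[J_\tau^*-J_\tau(\mathcal{A}lg(\tau))\big].$$

## 4 Meta-Reinforcement Learning Framework

**Within-task algorithm.** A *design* consists of an architecture $\theta\mapsto\pi_\theta$, a meta-parameter $\phi$ whose policy $\mu=\pi_\phi$ has full support, a weight $\lambda>0$, and a distance $D\ge0$ with $D(\phi,\phi)=0$. It may depend on $P$ and $\mathbb P$, but not on the sampled task. Its output is $\pi_{\theta'_\tau}$, where
$$\theta'_\tau\in\arg\max_\theta\ \sum_s\nu^\mu(s)\big\langle\pi_\theta(\cdot|s),Q^\mu_\tau(s,\cdot)\big\rangle-\lambda D^2(\phi,\theta).\tag{1}$$
We assume that a maximizer exists and is selected measurably. For tabular policies and $D^2=\sum_s\nu^\mu(s)d_s^2$, problem (1) separates into
$$\pi(\cdot|s)\in\arg\max_{p}\ \langle p,Q^\mu_\tau(s,\cdot)\rangle-\lambda d_s^2(\mu(\cdot|s),p).\tag{2}$$

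**Classes of designs.** We compare five classes.

- $\mathcal C_1$ uses (2) with the forward divergence $d_s^2=\mathrm{KL}(\mu(\cdot|s)\|p)$.
- $\mathcal C_2$ uses (2) with the reverse divergence $d_s^2=\mathrm{KL}(p\|\mu(\cdot|s))$.
- $\mathcal C_{\rm tab}$ uses (2) with arbitrary distances $d_s$.
- $\mathcal C_3$ uses (1) with $D=\|\theta-\phi\|$ and $\pi_\theta\propto e^{f_\theta}$. The function $f_\theta$ has bounded derivatives of orders one to three, as in Assumption 3 of [1].
- $\mathcal C_{\rm all}$ contains all designs.

**Retention.** The retention of a class $\mathcal C$ is
$$\mathrm{Ret}(\mathcal C)=1-\sup_{\mathcal S,P,\mathbb P}\ \inf_{\text{design}\in\mathcal C}\mathrm{TEOG}.$$
The infimum represents perfect meta-training. If $J_\tau^*=1$ for all tasks, then $1-\mathrm{TEOG}$ is the expected return after adaptation.

Without adaptation, the retention is $n^{-H}$. Indeed, $J_\tau(u)\ge n^{-H}J_\tau^*$, and a unit reward at a random leaf of the $n$-ary tree gives every fixed policy expected return $n^{-H}$.

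**Remark 1.** To obtain a discounted MDP as in [1], append an absorbing state and multiply the rewards of layer $h$ by $\gamma^{-(h-1)}$. Returns are unchanged, the surrogate in (1) is multiplied by $1-\gamma$, and $\lambda$ in (2) becomes $\lambda\gamma^{h-1}$. Every proof below applies with these layer-dependent weights.

## 5 Theoretical Results

### 5.1 Tabular policies

**Theorem 1 (Retention for the forward KL divergence).**
$$n^{-(H-1)}\le\mathrm{Ret}(\mathcal C_1)\le2(5/n)^{H-1}.$$

**Theorem 2 (Optimality of the reverse KL divergence among state-wise distances).**
$$c_H(n\ln n)^{-H/2}\le\mathrm{Ret}(\mathcal C_2)\le\mathrm{Ret}(\mathcal C_{\rm tab})\le C_Hn^{-H/2}.$$

Appendix B proves Theorem 1 and the upper bound of Theorem 2. Appendix C proves the lower bound of Theorem 2. The two exponents differ for every $H\ge3$.

The reason is that, under the reverse divergence, a meta-policy can exclude an action by giving it exponentially small probability. The adaptation then acts greedily among the remaining actions. Under the forward divergence, a misleading action of high value suppresses the correct action, however small its prior probability is.

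The next result displays this effect on one task distribution. Following [1], a *center* is a policy $\mu$ that minimizes
$$\mathbb E_\tau\min_{\pi^*\text{ optimal for }\tau}\ \sum_s\nu^\mu(s)\,\mathrm{KL}(\pi^*(\cdot|s)\|\mu(\cdot|s)).$$

**Proposition 1 (Suboptimality of the center).** *For all large $n$, there is a task distribution with $J^*_\tau=1$ and unique center $u$ such that the following hold.*

*(i) The expected return is at most $C_H(\ln n/n)^{H-1}$ for every design in $\mathcal C_1$, and for every design in $\mathcal C_2$ with $\mu=u$.*

*(ii) The supremum of the expected return over $\mathcal C_2$ is at least $4^{-H}$.*

The proof is in Appendix B.

### 5.2 Policies with function approximation

**Theorem 3 (Retention for the Euclidean distance).**
$$\mathrm{Ret}(\mathcal C_3)\ge c_H\,(n\ln^2n)^{-(H-1)/2}.$$

The proof is in Appendix D. The architecture has auxiliary parameters that, at the optimum of (1), report the largest advantage at each state. The regularizer gives a rebate for steering earlier actions toward states with large reports. A state-wise rule cannot use this information.

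**Theorem 4 (Limit for every distance and architecture).** *For all $n,H\ge2$,*
$$\mathrm{Ret}(\mathcal C_{\rm all})\le4H^{3/2}\,n^{-(H-1)/2}.$$

The proof is in Appendix E. It requires no smoothness or convexity of the design and no bound on the number of parameters.

The output of (1) is always a subgradient of a convex function. Consequently, the average influence of a hidden reward on a decision is at most its weight in the surrogate, divided by the noise level at that decision. Reward noise of size $\eta$ contributes $O(\eta)$ to the return and limits the success probability to $O(n^{-(H-1)}/\eta)$. Balancing the two terms gives the square root.

## 6 Conclusion

The three within-task algorithms of BO-MRL have the worst-case exponents $H-1$, $H/2$ and $(H-1)/2$. The choice of distance therefore matters even after perfect meta-training. A new state-wise distance cannot improve the second exponent, and a new distance or architecture cannot improve the third.

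## References

[1] S. Xu and M. Zhu. Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator. *NeurIPS*, 2024. arXiv:2410.09728.

[2] C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[3] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

[4] L. Wang, Q. Cai, Z. Yang, and Z. Wang. On the global optimality of model-agnostic meta-learning. *ICML*, 2020.

[5] V. Khattar et al. A CMDP-within-online framework for meta-safe reinforcement learning. *ICLR*, 2023.

[6] C. Finn and S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. *ICLR*, 2018.

[7] J. G. Kuba, C. Schroeder de Witt, and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022.

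[8] E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

[9] J. Hu, Z. Yu, and L. Xia. Policy optimization in finite-horizon Markov decision processes. arXiv:2612.26733, 2026.

[10] C. Alfano, S. Towers, S. Sapora, C. Lu, and P. Rebeschini. Learning mirror maps in policy mirror descent. *ICLR*, 2025.

[11] C. C.-Y. Hsu, C. Mendler-Dünner, and M. Hardt. Revisiting design choices in proximal policy optimization. arXiv:2009.10897, 2020.

[12] C. Laidlaw, S. Russell, and A. Dragan. Bridging RL theory and practice with the effective horizon. *NeurIPS*, 2023. arXiv:2304.09853.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*, 1987.

[15] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

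[16] P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

[17] S. K. S. Ghasemipour, D. Schuurmans, and S. S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. *ICML*, 2021.

[18] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.

[19] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

[20] J.-B. Grill et al. Monte-Carlo tree search as regularized policy optimization. *ICML*, 2020.

# Appendix: Analysis and Proof

## A Auxiliary Results

For $g\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\|g\|_*=\sum_s\max_a|g(s,a)|$. Associate with a design the function
$$F(g)=\sup_\theta\ \langle g,\pi_\theta\rangle-\lambda D^2(\phi,\theta).$$

**Lemma 1.** *The function $F$ is finite, convex, nondecreasing and $1$-Lipschitz for $\|\cdot\|_*$. Its subgradients are policies. The output of (1) is a subgradient at $g_\tau(s,a)=\nu^\mu(s)Q_\tau^\mu(s,a)$. The analogous statements hold at each state for (2).*

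*Proof.* Each affine function in the supremum is nondecreasing and $1$-Lipschitz, and $F(0)=0$. Adding $t$ to all coordinates of one state adds $t$ to $F$. Hence subgradients are nonnegative and sum to one at each state. The slope of an affine function that attains the supremum is a subgradient. ∎

**Lemma 2.** *Fix $P$. Let $I$ be a random variable with finitely many values, each specifying a sequence of designs in $\mathcal C$. Let $Y_\tau(I)$ be the lower limit of their returns on $\tau$. If $\mathbb E_I[1-J^*_\tau+Y_\tau(I)]\ge\alpha$ for every task, then $\inf_{\mathcal C}\mathrm{TEOG}\le1-\alpha$ for every $\mathbb P$. For $\alpha\le\frac12$, it suffices that $\mathbb E_IY_\tau(I)\ge\alpha$ whenever $J_\tau^*\ge\frac12$.*

*Proof.* Some value of $I$ satisfies $\mathbb E_\tau[1-J^*_\tau+Y_\tau(I)]\ge\alpha$. Apply Fatou's lemma to its sequence. Tasks with $J_\tau^*<\frac12$ satisfy the hypothesis automatically when $\alpha\le\frac12$. ∎

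**The branching tree.** All hard instances use the layers $\mathcal S_{h+1}=\mathcal S_h\times\mathcal A\times[M]$. After $(s,a)$, the next state is $(s,a,i)$ with $i$ uniform in $[M]$.

A task assigns independent uniform *hidden actions* $a^*(s)$ to the states. A state is *live* if all actions on the path to it are hidden actions. A *prize* is paid for playing $a^*(s)$ at a live state $s\in\mathcal S_H$. In Appendices B and E, $o(1)$ tends to zero as $M\to\infty$, uniformly over designs.

## B Proofs of the bounds based on decoys

### B.1 Auxiliary lemma

Fix $\Lambda\ge4$ and integers $1\le k_h\le n$ with $k_H=1$. Define
$$q_H=1,\qquad q_{h-1}=\frac{1+\Lambda(k_h-1)}{n}\,q_h.$$
Independently at each $s\in\mathcal S_h$, draw a uniform $k_h$-subset $B(s)\subseteq\mathcal A$ and a uniform $a^*(s)\in B(s)$. At a live state, the *decoys* $B(s)\setminus\{a^*(s)\}$ pay $\Lambda q_h$. The prize is $1$, and all other rewards are zero.

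A trajectory receives at most one nonzero reward. We always arrange that $\Lambda q_h<1$ for $h<H$, so the tasks are valid and $J^*_\tau=1$. Call a live state $s\in\mathcal S_h$ *typical* if $Q^\mu(s,a^*(s))\le2q_h$.

**Lemma 3.** *Suppose that for each $h<H$ and $s\in\mathcal S_h$ there is a function $w_s(B(s),a^*(s))\ge0$ of mean at most $\beta_h$, such that the output satisfies $\pi(a^*(s)|s)\le w_s$ whenever $s$ is typical. Then*
$$\mathbb E J_\tau(\pi)\le\sum_{h:\,k_h>1}\Lambda q_h\prod_{j<h}\beta_j+\prod_{j<H}\beta_j+o(1).$$

*Proof.* Condition on $s\in\mathcal S_h$ being live and on $(B(s),a^*(s))$. We claim that $Q^\mu(s,a^*(s))$ has mean $q_h$ for every $\mu$. This is clear for $h=H$. For $h<H$, it is the average of the values of $M$ live children. These values are independent, lie in $[0,1]$, and by induction have mean
$$\frac{q_{h+1}+(k_{h+1}-1)\Lambda q_{h+1}}n=q_h.$$
By Chebyshev's inequality, $s$ is atypical with probability at most $1/(Mq_h^2)$.

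Generate a path $s_1,s_2,\dots$ by playing hidden actions. The output is at a live state at step $h$ with probability $\mathbb E\prod_{j<h}\pi(a^*(s_j)|s_j)$. All states of the path are typical with probability $1-o(1)$. Each pair $(B(s_j),a^*(s_j))$ is independent of the earlier part of the path, so $\mathbb E\prod_{j<h}w_{s_j}\le\prod_{j<h}\beta_j$. Summing the possible rewards proves the lemma. ∎

### B.2 Proof of Theorem 1

For the lower bound, take $\mu=u$ and let $\lambda\to0$. Every limit point $\pi$ of the output is greedy for $Q^u$. Policy improvement gives
$$J(\pi)\ge\max_aQ^u(s_1,a)\ge n^{-(H-1)}J^*,$$
and Lemma 2 applies.

For the upper bound, we may assume $n\ge5$. Take $\Lambda=4$ and $k_h=2$ for $h<H$, so that $q_h=5^{H-1-h}n^{-(H-h)}$ for $h<H$. The optimality conditions of (2) give the known form [20]
$$\pi(a|s)=\frac{\lambda\mu(a|s)}{t-Q^\mu(s,a)},\qquad t>\max_aQ^\mu(s,a).$$
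Summing over $a$ and using $Q^\mu\ge0$ shows that $\lambda\le t$. At a typical state, the decoy forces $t>4q_h\ge2Q^\mu(s,a^*(s))$. Hence $\pi(a^*(s)|s)\le2\mu(a^*(s)|s)$, and Lemma 3 applies with $\beta_h=2/n$. Up to $o(1)$, its bound is
$$n^{-(H-1)}\Big(\tfrac43(5^{H-1}-2^{H-1})+2^{H-1}\Big)<2(5/n)^{H-1}.\qquad∎$$

### B.3 Proof of the upper bound in Theorem 2

We may assume that $n$ is large in terms of $H$. Let $\Lambda=4$ and $m=\lfloor H/2\rfloor$. Take $k_h=n$ for $h\le m$. If $H$ is odd, take $k_{m+1}=\lceil\sqrt n\rceil$. All other $k_h$ equal $1$.

Let $p^B$ be a subgradient of the one-state function of Lemma 1 at $4q_h\mathbf 1_B$. At a typical state, $Q^\mu(s,\cdot)$ differs from $4q_h\mathbf 1_{B(s)}$ only in the coordinate $a^*(s)$, where it is strictly smaller. Monotonicity of subgradients gives $\pi(a^*(s)|s)\le p^{B(s)}(a^*(s))$. The right side has mean at most $\beta_h=1/k_h$.

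The recursion gives $q_h\le C_Hn^{-H/2}$ for $h\le m$. For odd $H$, the term $h=m+1$ in Lemma 3 equals $4n^{-2m}\le4n^{-H/2}$. Finally, $\prod_{j<H}\beta_j\le n^{-H/2}$. ∎

### B.4 Proof of Proposition 1

Take $\Lambda=2(1+\ln n)$ and $k_h=2$ for $h<H$. The optimal policies are exactly those that play $a^*$ at live states. The objective defining the center is therefore
$$\sum_hn^{-(h-1)}\sum_{s\in\mathcal S_h}\nu^\mu(s)\,\frac1n\sum_a\ln\frac1{\mu(a|s)}.$$
By Jensen's inequality, its unique minimizer is $u$.

(i) For $\mathcal C_1$, the argument of B.2 gives $\beta_h=2/n$. For $\mathcal C_2$ with $\mu=u$, we have $\pi\propto e^{Q^u/\lambda}$. Consider a typical state.

- If $2q_h\le\lambda$, then $\pi(a^*(s)|s)\le e/n$.
- Otherwise, comparison with the decoy gives $\pi(a^*(s)|s)\le e^{-(\Lambda-2)q_h/\lambda}\le1/n$.

Apply Lemma 3 with $\beta_h=e/n$ and $q_h=(1+\Lambda)^{H-1-h}n^{-(H-h)}$.

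(ii) For nonempty sets $I(s)\subseteq\mathcal A$, let $\mu_I$ be uniform on $I(s)$ at each state, with values $Q^I,V^I$. Use the meta-policy with weight $1$ on $I(s)$ and weight $e^{-2/\lambda}$ elsewhere. Then
$$\pi(a|s)\propto\exp\Big(\frac{Q^\mu(s,a)-2\cdot\mathbf 1[a\notin I(s)]}{\lambda}\Big).$$
As $\lambda\to0$, we have $Q^\mu\to Q^I$, and these values lie in $[0,1]$. So every limit point $\pi$ satisfies
$$\operatorname{supp}\pi(\cdot|s)\subseteq\arg\max_{a\in I(s)}Q^I(s,a).\tag{3}$$

Now let $I(s)$ be a fixed set of $\lfloor n/2\rfloor$ actions. At each step of a path generated by hidden actions, this set contains the hidden action and no decoy with probability at least $\frac14$, independently across steps. If this happens at all steps, the hidden action is the only member with positive $Q^I$ at each state of the path. By (3), $\pi$ plays it. Fatou's lemma completes the proof. ∎

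## C Proof of the lower bound in Theorem 2

We use (3) with random supports. Let $\epsilon=1/(8H^3)$ and $\ell=1+\lfloor\log_2n\rfloor$. Independently at each state, set $I(s)=\mathcal A$ with probability $1-\epsilon$. Otherwise, draw $k$ uniformly from the $\ell$ powers of two in $[1,n]$, and let $I(s)$ be a uniform $k$-subset.

Fix a task with $J^*\ge\frac12$ and a deterministic optimal policy $\pi^*$. There is a step $m$ at which $\pi^*$ has expected reward at least $1/(2H)$. Let $\omega=(s_1,\dots,s_m)$ be its random trajectory up to that step. Write $a_h=\pi^*(s_h)$ and $r(\omega)=r(s_m,a_m)$.

For a set $T$ of states, let $V_T,Q_T$ be the values of the policy that follows $\pi^*$ on $T$ and $u$ elsewhere. Define $T(\omega)\subseteq\omega$ backward from step $m$, by including $s_h$ exactly when $q_h<\bar q_h$, where
$$q_h=Q_{T(\omega)}(s_h,a_h),\qquad\bar q_h=\frac1n\sum_aQ_{T(\omega)}(s_h,a).$$
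These numbers depend only on later decisions, so the definition is not circular. Put $V_\omega=V_{T(\omega)}$ and $v_h=V_\omega(s_h)=\min(q_h,\bar q_h)$. Backward induction gives
$$V_\omega\le V_T\quad\text{at every state, for every }T\subseteq\omega.\tag{4}$$
If $r(\omega)>0$, then all $v_h$ are positive.

### C.1 Auxiliary lemmas

Say that $I$ *selects* $\omega$ if, for every $h\le m$, the action $a_h$ is the unique maximizer of $Q^I(s_h,\cdot)$ on $I(s_h)$.

**Lemma 4.** *If $r(\omega)>0$, then $I$ selects $\omega$ with probability at least $c_H\prod_{h\le m}\frac{q_h}{\ell nv_h}$.*

*Proof.* We first fix the supports outside $\omega$. For any policy, decomposing at the next visit to $\omega$ gives
$$Q(s_h,a)=\alpha_{h0}(a)+\sum_{h<j\le m}\alpha_{hj}(a)V(s_j).$$
Here $\alpha_{hj}(a)$ is the probability that the next visited state of $\omega$ is $s_j$. The term $\alpha_{h0}(a)$ is the expected reward before the next such visit or the end of the episode. These coefficients depend only on the policy outside $\omega$. Write $\alpha$ for those of $u$, which are also those of $Q_{T(\omega)}$, and $\alpha^I$ for those of $\mu_I$.

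Each coefficient is a sum of nonnegative contributions of paths, and no path repeats a state. Thus $\mathbb E\alpha^I=\alpha$. The part of $\alpha$ due to paths through a state $s\notin\omega$ with $I(s)\ne\mathcal A$ has mean at most $H\epsilon\alpha$. Hence $\Pr(\alpha^I<\alpha/2)\le2H\epsilon$.

There are at most $H^2$ index pairs $(h,j)$, including $j=0$. By Markov's inequality and a union bound, with probability at least $\frac12$ all of them satisfy
$$\tfrac12\alpha_{hj}(a_h)\le\alpha^I_{hj}(a_h)\le8H^2\alpha_{hj}(a_h),\qquad\sum_a\alpha^I_{hj}(a)\le8H^2\sum_a\alpha_{hj}(a).$$

Fix such supports, and reveal $I(s_m),\dots,I(s_1)$ in this order. Suppose that $v_j/C'\le V^I(s_j)\le C'v_j$ for all $h<j\le m$. This holds vacuously for $h=m$ with $C'=1$. With $C=8H^2C'$, we obtain
$$q_h/C\le Q^I(s_h,a_h)\le Cq_h,\qquad\sum_aQ^I(s_h,a)\le Cn\bar q_h.$$
These values do not depend on the unrevealed supports.

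Let $k$ be the largest power of two not exceeding $\max\{1,q_h/(4C^2\bar q_h)\}$. Since $q_h/v_h=\max\{1,q_h/\bar q_h\}$,
$$\frac{q_h}{8C^2v_h}\le k\le\frac{q_h}{v_h}\le n.$$
With probability $\epsilon k/(\ell n)$, the set $I(s_h)$ is drawn as a uniform $k$-subset and contains $a_h$. Condition on this event.

If $k>1$, the sum of $Q^I(s_h,\cdot)$ over the other members has mean at most $kC\bar q_h\le q_h/(4C)$. If $k=1$, the sum is empty. In either case, it is at most $q_h/(2C)$ with probability at least $\frac12$. Then $a_h$ is the unique maximizer, and
$$\frac{v_h}{C}\le\frac{q_h}{Ck}\le V^I(s_h)\le\frac{2Cq_h}{k}\le16C^3v_h.$$
This continues the induction with $16C^3$ in place of $C'$. Multiplying the probabilities proves the lemma. ∎

The product in Lemma 4 would telescope if $q_h\ge v_{h+1}$. With stochastic transitions this can fail, and $V_\omega$ itself depends on $\omega$. We use the sunflower lemma [19]: any family of more than $H!\,k^H$ distinct sets of size at most $H$ contains $k+1$ sets whose pairwise intersections are all equal.

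**Lemma 5.** *With probability at least $1-1/(4H)$ over $\omega$, we have $q_h\ge c_Hv_{h+1}$ for all $h<m$.*

*Proof.* Fix $h<m$ and condition on $s_1,\dots,s_h$. Let $\sigma(\omega)=s_{h+1}$ and $v(\omega)=V_\omega(\sigma(\omega))$. Say that $\omega'$ *backs* $\omega$ if $V_\omega(\sigma(\omega'))\ge v(\omega)/2$.

Let $N=2H\cdot H!(2H)^H+1$. We claim that in any list $\omega^1,\dots,\omega^N$, some $\omega^j$ backs some $\omega^i$ with $i\ne j$.

There are $2H+1$ indices whose sets $T(\omega^i)$ have a common pairwise intersection $T_0$. Indeed, either one set is repeated $2H+1$ times, or the sunflower lemma applies. Among these indices, let $j$ maximize $v(\omega^j)$. By (4),
$$V_{T_0}(\sigma(\omega^j))\ge v(\omega^j).$$

Expand the left side as a sum, over paths, of probability times total reward. Each path meets at most $H$ of the $2H$ disjoint sets $T(\omega^i)\setminus T_0$ with $i\ne j$. So for some $i$, the paths that avoid $T(\omega^i)\setminus T_0$ contribute at least half of the sum. These paths contribute the same amount to $V_{\omega^i}$. Therefore
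$$V_{\omega^i}(\sigma(\omega^j))\ge v(\omega^j)/2\ge v(\omega^i)/2,$$
which proves the claim.

Let $\zeta=(2HN)^{-2}$, and let $\mathcal B$ be the set of $\omega$ that an independent copy backs with probability less than $\zeta$. If $\Pr(\mathcal B)>0$, draw $N$ independent trajectories conditioned on $\mathcal B$. The claim and a union bound give $1\le N^2\zeta/\Pr(\mathcal B)$. Hence $\Pr(\mathcal B)\le1/(4H^2)$.

For $\omega\notin\mathcal B$, we have $q_h\ge\mathbb E_{\omega'}V_\omega(\sigma(\omega'))\ge\zeta v_{h+1}/2$. A union bound over $h$ completes the proof. ∎

### C.2 Retention guarantee

Let $Y(I)$ be the lower limit of the return as $\lambda\to0$. By (3) and policy improvement, $Y(I)\ge J(\mu_I)$. The supports are independent and $\mathbb E\mu_I=u$, so
$$\mathbb EY\ge J(u)>0.\tag{5}$$

If $I$ selects $\omega$, every policy satisfying (3) generates $\omega$ and its last action with the same probability as $\pi^*$. Let $\mathcal G$ be the event of Lemma 5. We have $q_m\ge r(\omega)$, and $v_1\le J(u)$ by (4). Thus, on $\mathcal G$ and for $r(\omega)>0$,
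$$\prod_{h\le m}\frac{q_h}{v_h}\ge c_H\frac{q_m}{v_1}\ge c_H\frac{r(\omega)}{J(u)}.$$
Lemma 4 now gives
$$\mathbb EY\ge c_H(\ell n)^{-H}\,\frac{\mathbb E[r(\omega)^2\mathbf 1_{\mathcal G}]}{J(u)}.\tag{6}$$
Since $\mathbb E[r(\omega)\mathbf 1_{\mathcal G}]\ge1/(4H)$, the numerator is at least $1/(16H^2)$. Multiplying (5) and (6) yields $\mathbb EY\ge c_H(\ell n)^{-H/2}$. Apply Lemma 2. ∎

## D Proof of Theorem 3

Let $\mu=u$, and write $\nu,Q,A$ for $\nu^u,Q^u,A^u$. Put
$$\delta=n^{-H},\qquad L=\ln(1+1/\delta)>1,\qquad\psi(t)=\ln(1+t/\delta)/L.$$
The function $\psi$ maps $[0,1]$ onto $[0,1]$. For $x:\mathcal S\to[0,1]$ and $s\in\mathcal S_h$, let
$$U_x(s,a)=\mathbb E^u\Big[\sum_{j>h}x(s_j)\,\Big|\,s_h=s,\ a_h=a\Big].$$

### D.1 A regularizer that couples the states

Let $Z$ be the compact set of triples $z=(x,b,p)$, where $x:\mathcal S\to[0,1]$ and $b,p$ are policies. Define a policy and a cost by
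$$\pi_z(\cdot|s)=\tfrac14\Big[p(\cdot|s)+\big(1+\psi(x(s))\big)b(\cdot|s)+\big(2-\psi(x(s))\big)u(\cdot|s)\Big],$$
$$R(z)=\frac1{4L}\sum_s\nu(s)\Big[x(s)-\frac1{2Hn}\sum_aU_x(s,a)\,\psi(p(a|s))\Big].$$
Neither depends on the task.

For each layer $h$ preceding a state $s'$, we have $\sum_{s\in\mathcal S_h,a}\frac{\nu(s)}n\Pr^u(s'|s,a)=\nu(s')$. Collecting the coefficients of $x$ therefore gives
$$R(z)=\frac1{4L}\sum_s\nu(s)c_s(p)x(s),\qquad\tfrac12\le c_s(p)\le1.\tag{7}$$
In particular, $R\ge0$. Fix a task, and define
$$\Phi(z)=\sum_s\nu(s)\langle\pi_z(\cdot|s),A(s,\cdot)\rangle-R(z),\qquad G(s)=\max_aA(s,a),$$
$$W(s)=\max_aQ(s,a)+\frac1n\sum_aU_G(s,a)+H\delta,\qquad K=16nHL^2.$$

**Lemma 6.** *If $z$ maximizes $\Phi$, then $\pi=\pi_z$ satisfies:*

*(a) $\pi\ge(u+b)/4$ for some policy $b$ that is greedy for $Q$;*

*(b) $K\pi(a|s)W(s)\ge r(s,a)+\mathbb E[W(s')|s,a]$ for all $a$ and all $s\notin\mathcal S_H$.*

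*Proof.* Each block of $z$ is optimal given the others. Optimality in $b$ makes $b$ greedy, which gives (a).

By (7), $x(s)$ maximizes $G(s)\ln(1+t/\delta)-c_s(p)t$ over $t\in[0,1]$. It is therefore the projection of $G(s)/c_s(p)-\delta$ onto $[0,1]$. Hence $G-\delta\le x\le2G$.

Let $\kappa=1/(2HnL^2)$. The optimality conditions for $p(\cdot|s)$ give a multiplier $t$ with
$$Q(s,a)+\frac{\kappa U_x(s,a)}{p(a|s)+\delta}\le t,$$
and equality holds on the support of $p(\cdot|s)$. Averaging under $p(\cdot|s)$ gives
$$t\le\max_aQ(s,a)+\kappa\sum_aU_x(s,a)\le W(s).$$
Since $4\pi(a|s)\ge p(a|s)+\delta$, it follows that
$$U_G(s,a)-H\delta\le U_x(s,a)\le(4/\kappa)\,\pi(a|s)W(s).$$
Since $4\pi(a|s)\ge1/n$, we also have
$$Q(s,a)+2H\delta\le2W(s)\le8n\,\pi(a|s)W(s).$$
The left sides of the last two displays add up to $Q(s,a)+U_G(s,a)+H\delta=r(s,a)+\mathbb E[W(s')|s,a]$. As $4/\kappa+8n\le K$, this proves (b). ∎

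**Lemma 7.** *If $J^*\ge\frac12$ and $\pi$ satisfies (a) and (b), then $J(\pi)\ge c_HK^{-(H-1)/2}$.*

*Proof.* We show by backward induction that
$$V^\pi(s)W(s)\ge\tfrac14K^{-(H-h)}V^*(s)^2\qquad(s\in\mathcal S_h).\tag{8}$$
For $h=H$, (a) gives $V^\pi\ge V^*/4$, and $W\ge V^*$. For $h<H$, take an optimal action $a$ and let $r=r(s,a)$. We have $V^\pi(s)\ge\pi(a|s)Q^\pi(s,a)$. By (b) and the Cauchy–Schwarz inequality,
$$KV^\pi(s)W(s)\ge\big(r+\mathbb EV^\pi(s')\big)\big(r+\mathbb EW(s')\big)\ge\Big(r+\mathbb E\sqrt{V^\pi(s')W(s')}\Big)^2.$$
The induction hypothesis now gives (8).

Let $\sigma_h$ follow $b$ in layer $h$ and $u$ elsewhere. Then $J(\sigma_h)=J(u)+\mathbb E^uG(s_h)$. Also $J(\pi)\ge4^{-H}J(\sigma_h)$, because $\pi\ge\sigma_h/4$. Using $J(u)\ge\delta/2$, we get
$$W(s_1)=J(u)+\sum_h\mathbb E^uG(s_h)+H\delta\le3\sum_hJ(\sigma_h)\le3H4^HJ(\pi).$$
Substituting this into (8) at $s_1$ proves the lemma. ∎

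### D.2 Realization with the Euclidean distance

Let $z_1,z_2,\dots$ be dense in $Z$. Let $z_0=(0,u,u)$, so that $\pi_{z_0}=u$ and $R(z_0)=0$. For $j\ge1$ and $\theta\in\mathbb R^j$, define
$$y_i=\frac{\theta_i^2}{R(z_i)+1/j},\qquad w_i=\frac{y_i}{\big(1+(\sum_ky_k)^j\big)^{1/j}}\quad(1\le i\le j),\qquad w_0=1-\sum_{i\ge1}w_i.$$
Set $\pi_\theta=\sum_{i\ge0}w_i\pi_{z_i}$, $f_\theta=\ln\pi_\theta$, $\phi=0$ and $\lambda=1$. The weights are smooth with bounded derivatives of every order, and $\pi_\theta\ge1/(4n)$. The quadratic penalty ensures that a maximizer exists. So this design belongs to $\mathcal C_3$.

Replace $Q$ by $A$ in (1), which only subtracts a constant. Since $\|\theta\|^2\ge\sum_iw_iR(z_i)$, the objective is at most $\sum_iw_i\Phi(z_i)$. Choosing $y$ to be the $i$-th unit vector gives an objective value that tends to $\Phi(z_i)$ as $j\to\infty$. Hence the weights at a maximizer satisfy $\sum_iw_i\Phi(z_i)\to\max_Z\Phi$.

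Regard these weights as probability measures on $Z$. By compactness and continuity, their weak limit points are supported on maximizers of $\Phi$. Conditions (a) and (b) define a closed convex set of policies, so every limit point of the output satisfies them. Lemmas 7 and 2 complete the proof. ∎

## E Proof of Theorem 4

Let $\eta=\sqrt H\,n^{-(H-1)/2}$. We may assume $H\eta<\frac14$, since otherwise the bound is trivial. Use the branching tree with prize $1-H\eta$. Add to every reward an independent noise term $\xi(s,a)$, uniform on $[0,\eta]$ and fixed within the task. Total rewards lie in $[0,1]$.

Fix a design, write $\nu=\nu^\mu$, and let $\Pi(g)$ be the subgradient of least norm of $F$ at $g$. For fixed hidden actions, $\xi\mapsto g_\tau$ is an invertible affine map. A finite convex function is differentiable almost everywhere, so by Lemma 1 the output is $\pi=\Pi(g_\tau)$ almost surely.

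Let $p_h$ be the probability, over the task and the trajectory, that $\pi$ plays hidden actions at the first $h$ steps. Set $p_0=1$ and $b_h=Hn^{-(H-h)}/\eta$.

**Lemma 8.** *For every $h\le H$, we have $p_h\le(1/n+b_h)\,p_{h-1}+o(1)$.*

*Proof.* For $s\in\mathcal S_h$, let $(s_k,a_k)_{k<h}$ be the path to $s$, and let $\rho_s(\pi)=\prod_{k<h}\pi(a_k|s_k)$. Let $\mathbb E_s$ denote expectation given that $s$ is live. Then $p_{h-1}$ and $p_h$ are the uniform averages over $s\in\mathcal S_h$ of
$$\mathbb E_s[\rho_s(\pi)]\qquad\text{and}\qquad\mathbb E_s[\rho_s(\pi)\,\pi(a^*(s)|s)],\tag{9}$$
respectively.

Fix $s$ and condition on its being live. Split $g_\tau=(g^{\rm out},g^{\rm in})$, where $g^{\rm in}$ holds the coordinates of the subtree rooted at $s$. Let $X$ denote the hidden actions and the noise in this subtree. Then $g^{\rm in}$ is a function of $X$. Steps 1 and 2 are vacuous for $h=1$.

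*Step 1: the earlier decisions nearly ignore the subtree.* We show that
$$\mathbb E_s\big|\rho_s(\pi)-\rho_s(\Pi(g^{\rm out},0))\big|=o(1).\tag{10}$$
Condition on all variables except $(\xi(s_k,a_k))_{k<h}$. These affect only the coordinates $(s_k,a_k)_{k<h}$ of $g_\tau$. They determine $(Q^\mu(s_k,a_k))_{k<h}$ through a triangular affine map with unit diagonal. That vector therefore has density at most $\eta^{-H}$ on $[0,1]^{h-1}$.

Fix $k<h$ and all other coordinates, and write the coordinate $(s_k,a_k)$ as $\nu(s_k)t$. Consider
$$f(t)=F(g^{\rm out},g^{\rm in})/\nu(s_k),\qquad f_0(t)=F(g^{\rm out},0)/\nu(s_k).$$
Both functions are convex on $\mathbb R$ with slopes in $[0,1]$. Since $\|g^{\rm in}\|_*\le H\nu(s)\le H\nu(s_k)/M$, we have $|f-f_0|\le\sigma^2$, where $\sigma=\sqrt{H/M}$. Comparing difference quotients with step $\sigma$ gives, for almost every $t$,
$$|f'(t)-f_0'(t)|\le f_0'(t+\sigma)-f_0'(t-\sigma)+2\sigma.$$
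Thus $\int_0^1|f'-f_0'|\le4\sigma$. The two derivatives are the probabilities of $a_k$ at $s_k$ under the two policies in (10). Summing over $k$ bounds the left side of (10) by $4H\eta^{-H}\sigma$.

*Step 2: the outside coordinates are nearly independent of the subtree.* The vector $g^{\rm out}$ depends on $X$ and on $\xi(s_{h-1},a_{h-1})$ only through the sum
$$\xi(s_{h-1},a_{h-1})+V^\mu(s)/M.$$
Let $\tilde g$ be obtained by replacing $V^\mu(s)$ with $0$ in this sum. Then $\tilde g$ is independent of $X$. The replacement shifts a uniform variable on $[0,\eta]$ by at most $1/M$. So the laws of $(g^{\rm out},X)$ and $(\tilde g,X)$ are within total variation distance $1/(M\eta)$.

Let $\tilde\rho=\rho_s(\Pi(\tilde g,0))$. Together with (10), this shows that the two quantities in (9) equal, up to $o(1)$,
$$\mathbb E_s[\tilde\rho]\qquad\text{and}\qquad\mathbb E_s\big[\tilde\rho\;\Pi(\tilde g,g^{\rm in})(a^*(s)|s)\big].\tag{11}$$

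*Step 3: the prize has little influence at $s$.* Fix $\tilde g$. By linearity of values in the reward, $g^{\rm in}=g^\xi+g^*$. Here $g^\xi$ depends only on the noise, and $g^*\ge0$ depends only on the hidden actions.

Consider a layer $j\ge h$. Start at $s$, force the hidden action at step $j$, and follow $\mu$ at the other $H-h$ steps. The contribution of layer $j$ to $\|g^*\|_*$ is at most $\nu(s)$ times the probability that this process collects the prize. That probability has mean $n^{-(H-h)}$ for every $\mu$. Therefore
$$\mathbb E_s\|g^*\|_*\le H\nu(s)\,n^{-(H-h)}.\tag{12}$$

Now fix all of $X$ except $t=\xi(s,a^*(s))$. This variable affects only the coordinate $(s,a^*(s))$ of $g^{\rm in}$. By Lemma 1, the Lipschitz function
$$\Delta(t)=F(\tilde g,g^\xi+g^*)-F(\tilde g,g^\xi)$$
takes values in $[0,\|g^*\|_*]$. For almost every $t$,
$$\Delta'(t)=\nu(s)\big[\Pi(\tilde g,g^{\rm in})(a^*(s)|s)-\Pi(\tilde g,g^\xi)(a^*(s)|s)\big].$$
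The bracket thus has average at most $\|g^*\|_*/(\nu(s)\eta)$ over $t\in[0,\eta]$.

The policy $\Pi(\tilde g,g^\xi)$ is independent of $a^*(s)$, so it gives this action mean probability $1/n$. With (12), we obtain
$$\mathbb E_s\big[\Pi(\tilde g,g^{\rm in})(a^*(s)|s)\,\big|\,\tilde g\big]\le1/n+b_h.$$
Substituting into (11) and averaging over $s$ proves the lemma. All error terms are uniform in $s$ and in the design. ∎

*Proof of Theorem 4.* Let $Z_h=\prod_{j\ge h}\min\{1,1/n+b_j\}$, with $Z_{H+1}=1$. Lemma 8 and $p_h\le p_{h-1}$ give $p_H\le Z_1+o(1)$. Since $Z_h\le Z_{h+1}/n+b_h$,
$$Z_1\le n^{-H}+\sum_hn^{-(h-1)}b_h=n^{-H}+\frac{H^2n^{-(H-1)}}\eta=n^{-H}+H\eta.$$
Moreover, $J_\tau^*\ge1-H\eta$ and $\mathbb EJ_\tau(\pi)\le H\eta+p_H$. For large $M$, every design therefore satisfies
$$1-\mathrm{TEOG}\le3H\eta+n^{-H}+o(1)\le4H^{3/2}n^{-(H-1)/2}.\qquad∎$$

## F Limitations

The exponents are sharp for fixed $H$ as $n$ grows. The constants $c_H$ deteriorate quickly, so we do not determine the rates for fixed $n$ and growing $H$. The hard instances use stochastic transitions and many states.

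The results concern the best attainable meta-prior with exact values and exact maximization. They do not bound the sample complexity or the cost of meta-training, and they do not cover a truncated sequence of gradient steps. The positive results tune $\lambda$ freely, outside the ranges used for the convergence analysis in [1]. The architecture of Theorem 3 depends on the shared dynamics and is an existence result. No experiments were performed.
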